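# Adding Before Squaring: A Short Convergence Proof for Federated Adaptive Gradient Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variates allow clients with different data to run adaptive optimizers in federated learning (FL). Chen, Wang, Han, Zehtabi, and Brinton proved two rates for their method, Federated Adaptive Gradient Correction (FA-GC). After $T$ rounds, the average squared gradient norm is $O(\sqrt{\log(T+2)/T})$ for Adam-family optimizers, and the average gradient norm is $O(T^{-1/4})$ for gradient normalization and Muon. Their proof splits the momenta and control variates into noise-free and noisy parts and follows four error recursions. We prove the whole theorem from one linear recursion, with the same assumptions and schedules and a smaller constant. The key step is to add the lengths of the momentum and control-variate errors, with a small weight on the latter, before taking mean squares. In this norm the recursion contracts by the triangle inequality, and the usual single-machine momentum argument finishes the proof.

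## I. Introduction

In federated learning, clients take several gradient steps on their own data between communications [2]. When their data differ, these steps pull the local models apart. SCAFFOLD [3] counters this by storing a gradient estimate for each client, called a tracker. FA-GC [1] feeds tracker-corrected gradients to an adaptive optimizer whose momentum stays on the client between rounds. Only some clients train in a round, and only some of those refresh their trackers.

The main result of Chen et al. [1, Theorem V.6] is that FA-GC converges with Adam, AMSGrad, a variant of SOAP, gradient normalization, and Muon. Most of its proof is spent bounding the distance from the client momenta to the global gradient. On one machine, the corresponding bound takes a few lines [4]. This raises two questions:

1. *Does the single-machine argument survive partial participation and stale trackers?*
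2. *Does the reuse of gradients in the trackers need an analysis of its own?*

**Key Challenges.** A tracker averages a fixed number of stochastic gradients, so its error does not vanish. The same error then enters the momentum repeatedly until the next refresh. Treating it as a bias leaves a noise floor, and it cannot be treated as fresh noise.

**Our Approach and Contributions.** We regard all momentum and tracker errors as one vector and choose a norm in which its recursion contracts.

- We prove the contraction by bounding the second moments of two scalar random variables (Lemma IV.1).
- We unroll the recursion once to bound the momentum error for every optimizer (Lemma V.3). Both uses of a gradient sample belong to one input of the recursion, so reuse needs no further argument.
- We deduce both parts of the theorem of [1], including its finite-horizon inequality at its stated step size (Theorem V.5).

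All lemmas are proved here, and no result of [1] is assumed.

## II. Related Works

**Drift correction with momentum.** To our knowledge, the only earlier proof of the theorem is that of Chen et al. They derive recursions for tracker lag, tracker noise, a joint noise state, and noise-free momentum [1, Lemmas B.4, B.6, B.7, B.10], and then combine them [1, Theorem B.15]. Their joint state adds a multiple of the correction noise to the momentum noise, tuned to cancel a term in its conditional mean. Our weight $\theta$ has the same order as their multiplier, and we owe that scale to them. We use it as a weight in a norm on the full errors, where no cancellation is needed.

SCAFFOLD-M [5], PAdaMFed [6], and FedMuon [7] also combine momentum and control variates, with different update rules. Zhu, Heath, and Mitra [8] give a short analysis of the stale gradients in SAG and SAGA. It uses exact component gradients and a high-probability bound on the delays.

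**Unrolling the error.** We follow Cutkosky and Mehta [4], who expand the momentum error into an initial term, orthogonal noise terms, and movement terms. Expansions with products of independent random matrices are standard in linear stochastic approximation [9], including a version with control variates [10]. Reweighting the blocks of a triangular system to obtain a contraction is also a classical device. Our contribution is the particular norm and the resulting reduction of FA-GC to the argument of [4].

**Adaptive client optimizers.** The optimizer inequalities in Lemma V.4 are known. For the Adam family, the quadratic identity and the absorption of movement come from Guo et al. [11]. We use them in the form given in [1], together with that paper's union bound. The inequality for normalized directions is of the kind used in [4], [12], and the Newton–Schulz estimate appears in [1], [7].

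## III. Background and Preliminaries

**System model.** The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^{N_1\times N_2}$, and $N=N_1N_2$. We write $|\cdot|$ for the Euclidean (Frobenius) norm, and a bar for an average over all $n$ clients.

Round $t=0,\dots,T-1$ begins by drawing a uniform set $\mathcal S^t$ of $S$ training clients and a uniform subset $\widetilde{\mathcal S}^t\subseteq\mathcal S^t$ of $\widetilde S\ge1$ refreshing clients. This pair is independent of the past and of the data samples. Let $I_i^t$ and $J_i^t$ be the indicators of $i\in\mathcal S^t$ and $i\in\widetilde{\mathcal S}^t$. Their means are $s=S/n$ and $\tilde s=\widetilde S/n\le s$.

**The FA-GC update.** Fix an initial model $x^0$, a number $K\ge1$ of local steps, a gain $a=1-\beta_1\in(0,1)$, and a step scale $\alpha>0$. As in the theorem of [1], the local learning rate is $\alpha/K$ and the server learning rate is one. Client $i$ holds a tracker $y_i^t$ and a momentum $m_i^t$, with $m_i^0=0$. A training client starts from $x_i^{t,1}=x^t$ and $m_i^{t,0}=m_i^t$. For $k=1,\dots,K$ it computes

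$$
\begin{aligned}
g_i^{t,k}&=\nabla f_i(x_i^{t,k})+\zeta_i^{t,k},&
\widehat g_i^{t,k}&=g_i^{t,k}+\bar y^t-y_i^t,\\
m_i^{t,k}&=(1-a)m_i^{t,k-1}+a\widehat g_i^{t,k},&
x_i^{t,k+1}&=x_i^{t,k}-\tfrac\alpha K d_i^{t,k},
\end{aligned}\tag{1}
$$

where $\zeta_i^{t,k}$ is the gradient noise and $d_i^{t,k}$ is the optimizer's direction. Training clients set $m_i^{t+1}=m_i^{t,K}$, and refreshing clients set $y_i^{t+1}=\frac1K\sum_kg_i^{t,k}$. All other momenta and trackers are unchanged. The new server model is

$$
x^{t+1}=x^t-\frac{\alpha}{SK}\sum_{i\in\mathcal S^t}\sum_{k=1}^Kd_i^{t,k}.\tag{2}
$$

Put $h_k=1-(1-a)^k$ and $h=h_K$, so that $h_k\le h\le Ka$. Our $a,h,\alpha$ are called $a_T,\bar a_T,\alpha_T$ in [1].

**Adaptive client updates.** With indices suppressed, the directions are as follows.

- *Adam* keeps $v\leftarrow\beta_2v+(1-\beta_2)\widehat g^{\odot2}$ across steps and rounds, starting from zero. It uses $d=m/(\sqrt v+\epsilon)$ entrywise, with $\epsilon>0$ and no bias correction.
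- *AMSGrad* puts the running maximum of $v$ in the denominator.
- *Round-frozen SOAP* uses a rotation $Q(z)=Q_L^\top zQ_R$, where the orthogonal matrices $Q_L,Q_R$ are chosen from the past once per round. It updates $v$ with $Q(\widehat g)^{\odot2}$ and uses $d=Q^{-1}\big(Q(m)/(\sqrt v+\epsilon)\big)$.
- *Normalization* uses $d=m/|m|$.
- *Exact Muon* uses $d=UV^\top$, where $m=U\Sigma V^\top$ is a compact singular value decomposition.
- *Finite-step Muon* starts from $m/|m|$ and applies $Y\mapsto\frac{15}8Y-\frac54(YY^\top)Y+\frac38(YY^\top)^2Y$ a fixed number of times.

The first three form the Adam family. The last three return $d=0$ when $m=0$.

## IV. Adding Errors Before Squaring

### A. Motivation and Challenges

Collect the momentum and tracker errors in $X^t=(e^t,w^t)$, where

$$
e_i^t=m_i^t-\nabla f(x^t),\qquad w_i^t=y_i^t-\nabla f_i(x^t).
$$

Without noise or movement, client $i$'s corrected gradient would be $\nabla f(x^t)+\bar w^t-w_i^t$. Its momentum error after $k$ steps would then be $(R_kX^t)_i$, and the whole round would send $X^t$ to $A_tX^t$. These linear maps are defined, for $X=(e,w)$, by

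$$
\begin{aligned}
(R_kX)_i&=(1-h_k)e_i+h_k(\bar w-w_i),\\
(A_tX)_i&=\big((1-hI_i^t)e_i+hI_i^t(\bar w-w_i),\ (1-J_i^t)w_i\big).
\end{aligned}\tag{3}
$$

The map $A_t$ depends only on the sets drawn in round $t$. Noise and movement will enter as additive inputs.

**Why Not a Sum of Squares?** The following rough calculation explains the choice of norm and is not used in the proofs. Refreshes inject noise of mean square $\tilde s\sigma^2/K$ per round, where $\sigma^2$ is the gradient variance. The momentum remembers about $1/(sh)$ rounds. A norm that gives the trackers weight $\theta$ therefore accumulates noise of order $\theta^2\tilde s\sigma^2/(Ksh)$.

For a weighted sum of squared errors, the usual convexity argument needs $\theta^2\gtrsim sh/\tilde s$. This leaves the floor $\sigma^2/K$ seen in [1, Lemma B.8]. A weighted sum of lengths needs only $\theta\gtrsim sh/\tilde s$, and the accumulated noise then vanishes with $h$.

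### B. A Contracting Norm

For a random family $z=(z_1,\dots,z_n)$, let $\|z\|^2=\frac1n\sum_i\mathbb E|z_i|^2$. Assume $sh\le\tilde s/8$, and define

$$
\theta=\frac{4sh}{\tilde s},\qquad
\nu_i(X)=|e_i|+\theta|w_i|+\frac\theta n\sum_{j=1}^n|w_j|,\qquad
\|X\|_\theta^2=\frac1n\sum_{i=1}^n\mathbb E\,\nu_i(X)^2.\tag{4}
$$

Each $\nu_i$ is a seminorm, so $\|\cdot\|_\theta$ satisfies the triangle inequality. We have $h\le\theta\le\frac12$, hence $|(R_kX)_i|\le\nu_i(X)$ and

$$
\|R_kX\|\le\|X\|_\theta\le\|e\|+2\theta\|w\|\le\|e\|+\|w\|.\tag{5}
$$

**Lemma IV.1** (One-round contraction, proof in Appendix C). *Let $sh\le\tilde s/8$. If $X$ is square integrable and independent of the sets drawn in round $t$, then*

$$
\|A_tX\|_\theta\le\sqrt{1-sh}\,\|X\|_\theta.
$$

## V. Convergence Analysis

**Norms.** Updates are measured in a norm $\|\cdot\|_{\rm pr}$ and gradients in its dual $\|\cdot\|_*$. For Muon these are the spectral and nuclear norms, and we put $r=\min(N_1,N_2)$. For the other methods both equal $|\cdot|$, and $r=1$. In every case $\|z\|_*\le\sqrt r\,|z|$.

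Let $\mathcal F^{t,k}$ contain everything drawn before the gradients of step $(t,k)$, including the sets of round $t$. The assumptions are those of [1].

**Assumption V.1** (Smoothness and noise). The gap $\Delta_0=f(x^0)-\inf f$ is finite. For some $L,L_g>0$ and all $x,z,i$,

$$
f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac L2\|z\|_{\rm pr}^2,\qquad
|\nabla f_i(x+z)-\nabla f_i(x)|\le L_g\|z\|_{\rm pr}.
$$

The noise satisfies $\mathbb E[\zeta_i^{t,k}\mid\mathcal F^{t,k}]=0$ and $\mathbb E[|\zeta_i^{t,k}|^2\mid\mathcal F^{t,k}]\le\sigma^2$. The initial error $\mathcal E_{\rm init}=|\nabla f(x^0)|^2+\|w^0\|^2$ is finite.

**Assumption V.2** (Adam family only). We have $|\nabla f_i(x)|\le G$ for all $i,x$, and $\mathbb E[\exp\langle z,\zeta_i^{t,k}\rangle\mid\mathcal F^{t,k}]\le\exp(\sigma^2|z|^2/2)$ for all $z$. The initial trackers are zero, or are stochastic gradients at $x^0$ whose noise obeys the same bound.

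For the Adam family, let $c_{\rm rot}=\sqrt N$ for SOAP and $c_{\rm rot}=1$ otherwise, and set

$$
p=\frac1{(T+1)^2},\qquad
H=G+\sigma\sqrt{2\log\frac{2N(n+SKT)}p},\qquad
\lambda=\frac1{3c_{\rm rot}H+\epsilon}.\tag{6}
$$

**Averages over the Run.** Write $\operatorname{Av}[\,\cdot\,]=\frac1{TSK}\mathbb E\sum_{t<T}\sum_{i\in\mathcal S^t}\sum_{k=1}^K[\,\cdot\,]$, and define

$$
\mathcal M=\operatorname{Av}|m_i^{t,k}-\nabla f(x^t)|^2,\qquad
\mathcal U=\operatorname{Av}\|d_i^{t,k}\|_{\rm pr}^2,\qquad
\mathcal G_{q,T}=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|_*^q.
$$

**Lemma V.3** (Momentum error, proof in Appendix C). *Under Assumption V.1, if $sh\le\tilde s/8$, then*

$$
\mathcal M\le\frac{6\mathcal E_{\rm init}}{Tsh}+\frac{300s}{\tilde s}a\sigma^2+243\Big(\frac{L_g\alpha}{sh}\Big)^2\mathcal U.\tag{7}
$$

**Lemma V.4** (Optimizer inequalities, proof in Appendix D). *Let $m$ and $d$ denote the momentum and direction at a local step.*

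*(i) For the Adam family under Assumption V.2, there is an event $\mathcal H$ with $\mathbb P(\mathcal H)\ge1-p$ such that, at every step and for every $z$,*

$$
2\langle z,d\rangle\ge\lambda|z|^2\mathbf 1_{\mathcal H}+\epsilon|d|^2-\epsilon^{-1}|m-z|^2.\tag{8}
$$

*If the stochastic gradients are uniformly bounded, this holds with $H$ replaced by their bound and $p$ by zero.*

*(ii) Let $c=1$ for normalization and exact Muon, and $c=r^{-1/2}$ for finite-step Muon. Then $\|d\|_{\rm pr}\le1$ and, for every $z$,*

$$
\langle z,d\rangle\ge c\|z\|_*-(1+c)\sqrt r\,|m-z|.\tag{9}
$$

**Theorem V.5** (Theorem V.6 of [1], proof in Appendix B). *Let Assumption V.1 hold, and set*

$$
c_a=\min\Big\{\frac1{16},\frac{\tilde s}{8s}\Big\},\qquad a=\frac{c_a}{K\sqrt{T+1}}.
$$

*(i) For the Adam family under Assumption V.2, fix any $\beta_2\in(0,1)$ and take*

$$
C_{s,\tilde s}=280+\frac{336}{\tilde s^2}+\frac{44}{s^2},\qquad
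\alpha=h\min\Big\{\frac\epsilon{2L},\frac\epsilon{2L_g\sqrt{C_{s,\tilde s}}}\Big\}.
$$

*Then*

$$
\mathcal G_{2,T}\le\frac{2\Delta_0}{\lambda T\alpha}
+\frac1{\lambda\epsilon}\Big(\frac{6\mathcal E_{\rm init}}{Tsh}+\frac{300s}{\tilde s}a\sigma^2\Big)+G^2p
=O\bigg(\sqrt{\frac{\log(T+2)}T}\bigg).\tag{10}
$$

*If the stochastic gradients are uniformly bounded, then $\mathcal G_{2,T}=O(T^{-1/2})$.*

*(ii) For normalization and exact or finite-step Muon, take $\alpha=(T+1)^{-3/4}$. Then*

$$
c\,\mathcal G_{1,T}\le\frac{\Delta_0}{T\alpha}+\frac{L\alpha}2+(1+c)\sqrt{r\mathcal M}=O(T^{-1/4}).\tag{11}
$$

*In the $O(\cdot)$ terms, the problem, the dimension, $K$, $s$, and $\tilde s$ are fixed.*

**Scope of the Guarantees.** Inequality (10) gives the finite-horizon bound of [1] with $C=\epsilon^{-1}\max\{6/s,\,300s/\tilde s\}$. The proof in [1] gives $C=\epsilon^{-1}\max\{73/s,\,362(1+s/\tilde s)\}$. The rank factors $c$ and $(1+c)\sqrt r$ in (11) equal the constants $C_2$ and $C_3$ of [1, Table I]. We do not revisit that paper's separate results on fixed $\beta_1$ or on its baseline FA-NT.

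### A. Proof Sketch

**Step 1: One recursion.** The errors satisfy $X^{t+1}=A_tX^t+Z^t+B^t$. The input $Z^t$ holds the noise drawn in round $t$, and $B^t$ holds the gradient changes caused by local and server movement.

**Step 2: Unrolling.** By Lemma IV.1, the effect of each input decays geometrically. Noise from different rounds is orthogonal and adds in mean square. Movement adds by the triangle inequality. With the initial error, this gives the three terms of (7).

**Step 3: Descent.** We insert (8) or (9) into the smoothness inequality. For the Adam family, the term $\epsilon|d|^2$ absorbs the last term of (7). For the other methods, $\mathcal U\le1$.

The table shows what this removes from the earlier argument.

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Error recursions | Four | One |
| Auxiliary processes | Noise-free momenta and trackers, stored evaluation points, virtual paths of idle clients | None |
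| Reused noise | Change of variables and a three-part variance bound | Covered by the same contraction as all other errors |
| Summing the errors | Done separately for parts (i) and (ii) | Done once |

## VI. Conclusion and Future Works

In the norm (4), the momentum and tracker errors of FA-GC decay together like the error of one moving average. Stale trackers, reused gradients, and partial participation are all handled by this contraction. Like the bounds of [1], ours show no gain from averaging over more clients. Obtaining such a gain, and allowing participation that is dependent across rounds, are natural next questions.

## Appendix A. Proof Roadmap and Setup

Appendix B derives the theorem from Lemmas V.3 and V.4. Appendix C contains the new argument, and Appendix D verifies the optimizer inequalities.

All models, gradients, momenta, trackers, and directions are square integrable. This follows by induction over the finitely many steps: the noise and initial trackers are square integrable, the gradients are Lipschitz, and $\|d\|_{\rm pr}$ is at most $|m|/\epsilon$ or $1$. In particular, $\mathcal U<\infty$.

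## Appendix B. Proof of the Main Convergence Result

*Proof of Theorem V.5.*

**Step 1: Check the schedule.** Since $Ka\le c_a\le1$,

$$
Ka/2\le1-e^{-Ka}\le h\le Ka\le\tilde s/(8s).
$$

Hence Lemma V.3 applies, and both $a$ and $h$ are $\Theta(T^{-1/2})$.

**Step 2: Sum the smoothness inequality.** Apply smoothness to (2), use convexity of $\|\cdot\|_{\rm pr}^2$, and sum over $t<T$. Taking expectations gives

$$
\operatorname{Av}\langle\nabla f(x^t),d_i^{t,k}\rangle\le\frac{\Delta_0}{T\alpha}+\frac{L\alpha}2\,\mathcal U.\tag{12}
$$

**Step 3: The Adam family.** Insert (8) with $z=\nabla f(x^t)$. Since $|z|\le G$, we have $\mathbb E[|z|^2\mathbf 1_{\mathcal H}]\ge\mathbb E|z|^2-G^2p$. Therefore

$$
\lambda(\mathcal G_{2,T}-G^2p)\le\frac{2\Delta_0}{T\alpha}+\frac{\mathcal M}\epsilon-(\epsilon-L\alpha)\,\mathcal U.
$$

The step size satisfies $L\alpha\le\epsilon/2$. Also $C_{s,\tilde s}\ge380/s^2$, because $\tilde s\le s$, so

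$$
243\Big(\frac{L_g\alpha}{sh}\Big)^2\le\frac{243\,\epsilon^2}{4\cdot380}\le\frac{\epsilon^2}2.
$$

After substituting (7), the coefficient of $\mathcal U$ is nonpositive. Dropping that term gives the inequality in (10). The rate follows from $a,h,\alpha=\Theta(T^{-1/2})$ and $\lambda^{-1}=O(\sqrt{\log(T+2)})$. For bounded stochastic gradients, the same argument has $p=0$ and $\lambda$ independent of $T$, and gives $O(T^{-1/2})$.

**Step 4: Normalization and Muon.** Inserting (9) and $\mathcal U\le1$ into (12) gives the inequality in (11). With $\alpha=(T+1)^{-3/4}$, every term of (7) is $O(T^{-1/2})$. The right side of (11) is therefore $O(T^{-1/4})$. ∎

## Appendix C. Proofs of the Core Lemmas

### A. Proof of Lemma IV.1: one-round contraction

By independence, we may condition on $X$ and treat it as fixed. Fix $i$ and put $\kappa_j=1-J_j^t+(h/\theta)I_i^t$. The triangle inequality in (3) gives

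$$
\nu_i(A_tX)\le(1-hI_i^t)\,|e_i|+\kappa_i\,\theta|w_i|+\frac\theta n\sum_j\kappa_j|w_j|.
$$

The right side is $\nu_i(X)$ with each summand multiplied by a random factor. Since $h\le1$ and $h/\theta\le1$, these factors satisfy

$$
\mathbb E(1-hI_i^t)^2\le1-sh,\qquad
\mathbb E\kappa_j^2\le\mathbb E\Big[1-J_j^t+\frac{3h}\theta I_i^t\Big]=1-\frac{\tilde s}4\le1-sh.
$$

The triangle inequality in $L^2$ now gives $\mathbb E\,\nu_i(A_tX)^2\le(1-sh)\,\nu_i(X)^2$. Average over $i$ and $X$. ∎

### B. Proof of Lemma V.3: momentum error

Set

$$
\rho=\sqrt{1-sh},\qquad
\tau^2=\frac s{\tilde s}a\sigma^2,\qquad
\delta_t^2=\frac{L_g^2\alpha^2}{SK}\,\mathbb E\sum_{i\in\mathcal S^t}\sum_{k=1}^K\|d_i^{t,k}\|_{\rm pr}^2.
$$

Then $\sum_{j\ge0}\rho^{2j}=1/(sh)$, $\sum_{j\ge0}\rho^j\le2/(sh)$, and $\frac1T\sum_{t<T}\delta_t^2=L_g^2\alpha^2\mathcal U$.

**Step 1: Write the recursion.** For $i\in\mathcal S^t$, let $b_i^{t,k}=\nabla f_i(x_i^{t,k})-\nabla f_i(x^t)$. For other clients, put $b_i^{t,k}=\zeta_i^{t,k}=0$. For a sequence $z^1,\dots,z^K$ indexed by the local steps, write

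$$
[z]_k=\sum_{l=1}^ka(1-a)^{k-l}z^l,\qquad [z]_{\rm av}=\frac1K\sum_{l=1}^Kz^l.
$$

The weights in $[z]_k$ are at most $a$ and sum to $h_k\le h$.

By (1), a training client has $\widehat g_i^{t,k}-\nabla f(x^t)=\bar w^t-w_i^t+\zeta_i^{t,k}+b_i^{t,k}$. Hence

$$
m_i^{t,k}-\nabla f(x^t)=(R_kX^t)_i+[\zeta_i^t]_k+[b_i^t]_k\qquad(i\in\mathcal S^t).\tag{13}
$$

A refreshing client has $y_i^{t+1}-\nabla f_i(x^t)=[\zeta_i^t]_{\rm av}+[b_i^t]_{\rm av}$. Moving the reference point from $x^t$ to $x^{t+1}$ gives

$$
X^{t+1}=A_tX^t+Z^t+B^t,\tag{14}
$$

where

$$
\begin{aligned}
Z_i^t&=\big([\zeta_i^t]_K,\ \ J_i^t[\zeta_i^t]_{\rm av}\big),\\
B_i^t&=\big([b_i^t]_K+\nabla f(x^t)-\nabla f(x^{t+1}),\ \ J_i^t[b_i^t]_{\rm av}+\nabla f_i(x^t)-\nabla f_i(x^{t+1})\big).
\end{aligned}
$$

**Step 2: Bound the inputs.** By (5), $\|X^0\|_\theta\le\sqrt{2\mathcal E_{\rm init}}$.

Given $\mathcal F^{t,1}$, a client's $K$ noises are centered and pairwise orthogonal. Using $h\le Ka$, we get

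$$
\big\|[\zeta^t]_k\big\|^2\le sha\sigma^2,\qquad
\big\|J^t[\zeta^t]_{\rm av}\big\|^2\le\frac{\tilde s\sigma^2}K\le\frac{\tilde sa\sigma^2}h.\tag{15}
$$

Thus (5) gives $\|Z^t\|_\theta\le\big(1+8\sqrt{s/\tilde s}\big)\sqrt{sha}\,\sigma\le9\sqrt{sh}\,\tau$.

For a training client, $|b_i^{t,k}|\le\frac{L_g\alpha}K\sum_{l=1}^K\|d_i^{t,l}\|_{\rm pr}$ for every $k$. By Jensen's inequality,

$$
\big\|[b^t]_k\big\|\le\sqrt s\,\delta_t,\qquad \big\|[b^t]_{\rm av}\big\|\le\sqrt s\,\delta_t.\tag{16}
$$

By (2) and Jensen's inequality, the change in each $\nabla f_i$, and hence in $\nabla f$, from $x^t$ to $x^{t+1}$ has mean square at most $\delta_t^2$. Both components of $B^t$ therefore have norm at most $2\delta_t$, and $\|B^t\|_\theta\le4\delta_t$.

**Step 3: Unroll.** Let $\Phi_{t,u}=A_{t-1}\cdots A_u$, with $\Phi_{t,t}$ the identity. By (14),

$$
R_kX^t=R_k\Phi_{t,0}X^0+\sum_{u<t}R_k\Phi_{t,u+1}Z^u+\sum_{u<t}R_k\Phi_{t,u+1}B^u.
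$$

If $X$ is determined before round $u$, then (5) and repeated use of Lemma IV.1 give $\|R_k\Phi_{t,u}X\|\le\rho^{t-u}\|X\|_\theta$. This bounds every term above, because $Z^u$ and $B^u$ are determined before round $u+1$.

The noise terms are orthogonal for the inner product of $\|\cdot\|$. To see this, take $u'<u$ and condition on $\mathcal F^{u,1}$ and the sets of all rounds after $u$. This fixes $Z^{u'}$ and all the maps $\Phi$. Those later sets are independent of the run through round $u$, so $Z^u$ still has mean zero and the cross term vanishes.

The noise sum therefore has squared norm at most $81sh\tau^2\sum_j\rho^{2j}=81\tau^2$. The triangle inequality gives

$$
\|R_kX^t\|\le\rho^t\sqrt{2\mathcal E_{\rm init}}+9\tau+4\sum_{u<t}\rho^{t-1-u}\delta_u.\tag{17}
$$

**Step 4: Average over the run.** Since $X^t$ is independent of $\mathcal S^t$, we have $\frac1S\mathbb E\sum_{i\in\mathcal S^t}|(R_kX^t)_i|^2=\|R_kX^t\|^2$. Combining this with (13), (15), and (16),

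$$
\Big(\frac1S\,\mathbb E\sum_{i\in\mathcal S^t}|m_i^{t,k}-\nabla f(x^t)|^2\Big)^{1/2}\le\|R_kX^t\|+\tau+\delta_t.
$$

Insert (17) and take the root mean square over $t<T$ and $k\le K$. The sum in (17) is a combination of shifts of the sequence $(\delta_t)$, with total weight at most $2/(sh)$. Each shift has root mean square at most $L_g\alpha\sqrt{\mathcal U}$. Since $sh\le1$,

$$
\sqrt{\mathcal M}\le\sqrt{\frac{2\mathcal E_{\rm init}}{Tsh}}+10\tau+\frac{9L_g\alpha}{sh}\sqrt{\mathcal U}.
$$

Squaring and using $(x+y+z)^2\le3(x^2+y^2+z^2)$ proves (7). ∎

## Appendix D. Proof of the Optimizer Lemma

### A. Proof of Lemma V.4(i): the Adam family

For all three methods, $d=Dm$ for a self-adjoint operator $D$ with eigenvalues $(\sqrt{v_j}+\epsilon)^{-1}\in(0,\epsilon^{-1}]$. For AMSGrad, $v$ here denotes the running maximum. Since $\epsilon D^2\preceq D\preceq\epsilon^{-1}\mathrm{Id}$,

$$
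\begin{aligned}
2\langle z,Dm\rangle&=\langle z,Dz\rangle+\langle m,Dm\rangle-\langle m-z,D(m-z)\rangle\\
&\ge\langle z,Dz\rangle+\epsilon|d|^2-\epsilon^{-1}|m-z|^2.
\end{aligned}
$$

The term $\langle z,Dz\rangle$ is always nonnegative, so it remains to find $\mathcal H$ on which $D\succeq\lambda\,\mathrm{Id}$.

Let $\mathcal H$ be the event that all entries of all stochastic gradients in the run, including the initial ones, have magnitude at most $H$. There are at most $N(n+SKT)$ entries. By the sub-Gaussian tail bound and (6), each exceeds $H$ in magnitude with probability at most $p/(N(n+SKT))$. Hence $\mathbb P(\mathcal H)\ge1-p$. If $H$ is instead a uniform bound on the stochastic gradients, then $\mathbb P(\mathcal H)=1$.

Each tracker is zero or an average of stochastic gradients. On $\mathcal H$, the entries of $\widehat g$ therefore have magnitude at most $3H$, and those of $Q(\widehat g)$ at most $|\widehat g|\le3\sqrt NH$. The moving average $v$ and its running maximum then have entries at most $(3c_{\rm rot}H)^2$. Thus $D\succeq\lambda\,\mathrm{Id}$ on $\mathcal H$. ∎

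### B. Proof of Lemma V.4(ii): normalization and Muon

We first check that

$$
\|d\|_{\rm pr}\le1,\qquad\langle m,d\rangle\ge c\|m\|_*.\tag{18}
$$

This is immediate for $m=0$, for normalization, and for exact Muon.

For finite-step Muon, an iteration keeps the singular vectors and applies $\varphi(x)=(15x-10x^3+3x^5)/8$ to the singular values. This polynomial fixes $0$ and $1$, and $\varphi'(x)=\frac{15}8(1-x^2)^2$. It is therefore increasing and concave on $[0,1]$, so $x\le\varphi(x)\le1$ there. If $\mu_j$ are the singular values of $m$, the corresponding singular values of $d$ lie in $[\mu_j/|m|,1]$. Hence $\|d\|_{\rm pr}\le1$ and

$$
\langle m,d\rangle\ge\sum_j\frac{\mu_j^2}{|m|}=|m|\ge r^{-1/2}\|m\|_*.
$$

Finally, (18), duality, and the triangle inequality give

$$
\langle z,d\rangle\ge c\|m\|_*-\|m-z\|_*\ge c\|z\|_*-(1+c)\|m-z\|_*.
$$

Since $\|m-z\|_*\le\sqrt r\,|m-z|$, this proves (9). ∎
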